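\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Not}[Lem]{Notation}
\newtheorem{Prob}[Lem]{Problem}
\newtheorem{Ex}[Lem]{Example}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LPN}{\mathrm{LPN}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Short Inversion Formulas for Complex Phase Retrieval\\ Need Almost Quadratically Many Generic Measurements,\\ Unless Low-Noise LPN Is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}
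\maketitle

\begin{abstract}
A generic signal in dimension $n$ is determined, up to phase, by a linear number of generic magnitude measurements, and the inverse map is rational. We ask how large a formula for this inverse must be. Our formulas take the measurement matrices and the magnitudes as input and have integer coefficients. Their complexity accounts for degree, coefficient length and cost of evaluation. Assuming that learning parity with noise (LPN) is hard at low noise rates, we prove that no formula of polynomial complexity exists for $k\le n^{2-\alpha}$ measurements, for any fixed $\alpha>0$. Under an exponential LPN assumption over large fields, the complexity is at least $\exp(\Omega(n^2/k))/k$. For $k\ge 6n$ general linear measurements, ideal regression matches this up to polynomial factors and a factor $\log(k/n)$ in the exponent. The lower bounds hold for complex measurements of every rank, for real measurements of rank at least two, and for orthogonal projectors whose rank and corank are at least one (complex case) or two (real case). For real rank-one intensities we give a reduction from learning with binary errors instead.
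\end{abstract}

\section{Introduction}

Detectors in optics and crystallography record intensities and lose phases. In the finite model, one has to recover $z\in\KK^n$, where $\KK=\RR$ or $\CC$, from $k$ magnitudes $\|P_iz\|$ with known matrices $P_i$. For generic rank-one measurements, a generic signal is identifiable once $k\ge n+1$ in the real case and $k\ge 2n$ in the complex case~\cite{BCE}. Semidefinite programming recovers the signal from $O(n)$ Gaussian measurements~\cite{CL}, as the limit of an iteration. Closed reconstruction formulas were given in~\cite{BBCE} for frames and in~\cite{BE} for projectors of higher rank. They use on the order of $n^2$ measurements.

Kir\'aly and Ehler~\cite{KE} proposed to treat phase retrieval by projectors of arbitrary rank as an algebraic problem. In their formulation, the forward map sends measurement matrices and signal to measurement matrices and intensities. This map is birational onto its image from the identifiability threshold on, so a rational inversion formula exists. They suggest evaluating it by ideal regression~\cite{IR}, which is linear algebra on multiples of the measurement equations. They demonstrate this for $n\le 10$ and note that the cost limits the method. Three questions remain.
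\begin{description}
\item[(1)] Is there an inversion formula of polynomial size for $O(n)$ generic measurements, or for any number substantially below $n^2$?
\item[(2)] Can some other formula be much smaller than the one from ideal regression?
\item[(3)] Does it help to use projectors of higher rank, or orthogonal ones?
\end{description}

We give negative answers, conditional on the hardness of solving noisy linear equations over finite fields. They apply to the integer formulas of Definition~\ref{def:formula}, and to the measurements of Problem~\ref{prob:pr} called admissible there. These include ordinary complex phase retrieval and exclude real rank-one measurements.

The main result, Theorem~\ref{thm:reduction}, is an unconditional reduction. It converts any inversion formula into a circuit of comparable size that breaks LPN. It does the same for any polynomial equation that links the data to a single entry $|z_n|^2$ of the signal. Theorem~\ref{thm:lower} draws the consequences. Under low-noise LPN over $\FF_2$, polynomial complexity requires $n^{2-o(1)}$ measurements. Under exponential LPN over large fields, the complexity is at least $\exp(\Omega(n^2/k))/k$. Theorem~\ref{thm:upper} shows that ideal regression achieves $k^{O(1)}\exp(O(\frac{n^2}{k}\log\frac kn))$ for $k\ge 6n$ general linear measurements.

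The proof uses that a formula for generic data is a polynomial identity. An identity survives complexification, degeneration and reduction modulo a prime. By these operations we arrive at the equations $(a_i\cdot x)(a_i'\cdot y)=0$ over a finite field. They say that two linear codes contain words with disjoint supports, and LPN allows such words to be hidden.

Earlier hardness results for exact phase retrieval, such as~\cite{FMNW,PS}, concern worst-case inputs. They do not bound a generic formula, whose denominator may vanish on all the hard inputs. The scale $n^2/k$ is known from algebraic methods for random quadratic systems. Hsieh and Kothari~\cite{HK} obtain refutations of this degree and give evidence, within restricted classes of algorithms, that it is optimal. Our upper bound is a variant of such linearization arguments, and our contribution is the lower bound. Three of its ingredients come from elsewhere. The use of pseudorandomness to exclude efficiently computable certificates is the natural proofs argument of~\cite{RR}, whose algebraic form is developed in~\cite{FSV,GKSS}. Passing to lowest-order coefficients in order to treat all members of an ideal at once is used in~\cite{Bur,AF}. That structured noise gives quadratic equations underlies the attacks in~\cite{AG,BO}.

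\subsection*{A short note on the scope}
The results do not say that phase retrieval is hard. Convex methods succeed with $O(n)$ measurements by means of inequalities and limits, and these cannot be reduced modulo a prime. We also do not treat formulas with irrational constants, or formulas that receive precomputed functions of the $P_i$ for free. Finally, degree counts toward complexity, so a short program that reaches exponential degree by repeated squaring is not excluded.

\section{The Complexity of Explicit Inversion}

\subsection{Formulas and Relations}

We first fix the measurement process.

\begin{Prob}[Phase retrieval]\label{prob:pr}
Let $z\in\KK^n$ be unknown and let $P_i\in\KK^{r_i\times n}$, $1\le i\le k$, be known. Each measurement has one of two types:
\[
b_i=\|P_iz\|^2\quad\text{(\emph{linear})},\qquad\qquad b_i=z^*P_i^*(P_iP_i^*)^{-1}P_iz\quad\text{(\emph{orthogonal})}.
\]
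Reconstruct $zz^*$ from the $P_i$ and the magnitudes $c_i=\sqrt{b_i}$.

The field $\KK$, the numbers $n,k,r_1,\dots,r_k$ and the types form the \emph{format} of the problem. Put $r_0=1$ if $\KK=\CC$ and $r_0=2$ if $\KK=\RR$. The format is \emph{admissible} if $r_0\le r_i\le n$ for the linear measurements and $r_0\le r_i\le n-r_0$ for the orthogonal ones.
\end{Prob}

\begin{Not}
We write $P$ for the list of all real coordinates of $P_1,\dots,P_k$, and $\iota$ for the imaginary unit. The entrywise product of vectors is $u\circ v$. The product $u\cdot v=\sum u_jv_j$ involves no conjugation. For $I\subseteq[k]=\{1,\dots,k\}$ we put $c^I=\prod_{i\in I}c_i$. All constants implicit in $O(\cdot)$ are absolute unless stated otherwise.
\end{Not}

The next definition does not prescribe how a polynomial is evaluated.

\begin{Def}\label{def:complexity}
A polynomial $f\in\ZZ[X_1,\dots,X_N]$ has \emph{complexity at most $S$}, for a positive integer $S$, if
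\begin{description}
\item[(i)] its degree is at most $S$ and its coefficients have absolute value at most $2^S$, and
\item[(ii)] for every $B$, some Boolean circuit with at most $SB^2$ gates computes the integer $x_0^{\deg f}f(x_1/x_0,\dots,x_N/x_0)$ from $B$-bit integers $x_0>0,x_1,\dots,x_N$.
\end{description}
\end{Def}

An arithmetic expression with $s$ symbols has complexity $s^{O(1)}$. So does the determinant of an $s\times s$ matrix of such expressions.

\begin{Def}\label{def:formula}
Fix a format.
\begin{description}
\item[(a)] An \emph{inversion formula} consists of a polynomial $Q\in\ZZ[P,c]$ and $n\times n$ matrices $R,R'$ over $\ZZ[P,c]$ such that
\[
Q\ne0\quad\text{and}\quad zz^*=(R+\iota R')/Q
\]
on a set of pairs $(P,z)$ of positive Lebesgue measure. Its complexity is the largest complexity of these polynomials.
\item[(b)] A \emph{relation} is a nonzero polynomial $\Phi\in\ZZ[P,c,T]$ such that $\Phi(P,c,|z_n|^2)=0$ on a set of pairs $(P,z)$ of positive Lebesgue measure.
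\end{description}
\end{Def}

\begin{Rem}\label{rem:relation}
An inversion formula of complexity $S$ gives the relation $QT-R_{nn}$, of complexity $(Skn)^{O(1)}$. Relations cover more than formulas. If $|z_n|^2$ is obtained as an eigenvalue of a matrix over $\ZZ[P,c]$, the characteristic polynomial is a relation. A polynomial consistency check on the data is a relation in which $T$ does not occur. Since we only ask for positive measure, branching on signs does not escape the definition either: among finitely many branches, one is taken with positive probability.
\end{Rem}

\subsection{Noisy Linear Equations}

\begin{Def}
Let $q$ be a prime power. The distribution $\LPN(q,\ell,k,\tau)$ is that of $(G,Gs+e)$, where $G\in\FF_q^{k\times\ell}$ and $s\in\FF_q^\ell$ are uniform. Each entry of $e$ is independently uniform in $\FF_q$ with probability $\tau$, and zero otherwise. The \emph{advantage} of a Boolean circuit is the difference between its acceptance probabilities on this distribution and on a uniform pair $(G,u)$.
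\end{Def}

We will refer to two assumptions.
\begin{description}
\item[(A$_\delta$)] For $0<\delta<1$ and polynomially bounded $k=k(\ell)$, circuits of size polynomial in $\ell$ have advantage $\ell^{-\omega(1)}$ against $\LPN(2,\ell,k,\ell^{-\delta})$.
\item[(B)] There is $\kappa>0$ such that for all large $\ell$, all $k\ge10\ell$ and all powers $q$ of two, a circuit with advantage at least $1/3$ against $\LPN(q,\ell,k,\tau)$, where $\tau=\ell/(10k)$, has size at least $\exp(\kappa\tau\ell)$.
\end{description}
The case $\delta=1/2$ is the noise rate of Alekhnovich's cryptosystem~\cite{Ale}, and (A$_\delta$) is commonly conjectured for every $\delta<1$. For LPN over large fields see~\cite{IPS,BCGI}. Guessing $\ell$ noise-free equations~\cite{Pra} takes $\exp(O(\tau\ell))$ trials, and (B) says that this is optimal up to the constant in the exponent.

\subsection{Transfer to Bilinear Measurements over Finite Fields}

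Throughout this subsection the format is admissible, $k\ge n$, and $m\ge1$ satisfies $4m+5\le n$.

The $b_i$ and $|z_n|^2$ are rational functions of the real coordinates of $P$ and $z$. As in~\cite{KE}, we allow these coordinates to take complex values, and then speak of \emph{complexified} measurements and signals. The first lemma says that every admissible measurement degenerates to a product of two linear forms. Put $\theta_i=0$ for linear and $\theta_i=1$ for orthogonal measurements.

\begin{Lem}\label{lem:special}
Let $t\in\CC$, and let $a,a',x,y$ be vectors of $m$ variables each. There are a complexified signal $\zeta(x,y)$, affine in $(x,y)$, and complexified measurements $\pi_i(a,a',\eps)$, independent of $t$, with the following properties.
\begin{description}
\item[(i)] The function $|z_n|^2$ takes the value $t$ at $\zeta$.
\item[(ii)] The coordinates of $2\pi_i$ are polynomials over $\ZZ[\iota]$ with bounded coefficients, of degree at most one in $(a,a')$ and at most two in $\eps$.
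\item[(iii)] For every constant $\Delta_i$, substituting $\pi_i+\eps^3\Delta_i$ for $P_i$ and $\zeta$ for $z$ gives
\[
\eps^{2\theta_i}b_i=(a\cdot x)(a'\cdot y)+O(\eps)\qquad\text{in }\CC[a,a',x,y][[\eps]].
\]
If $\theta_i=1$, then $\det(P_iP_i^*)$ becomes a nonzero constant times a power of $\eps$ times $1+O(\eps)$.
\end{description}
\end{Lem}
\begin{proof}
The matrices are written down in Appendix~\ref{app:special}.
\end{proof}

Next we remove the square roots. Every polynomial in $c$ has a unique expansion in the monomials $c^I$ with coefficients that are polynomials in $c\circ c$.

\begin{Lem}\label{lem:identity}
Let $\Phi=\sum_{I\subseteq[k]}\Phi_I(P,c\circ c,T)\,c^I$ be a relation. Then each $\Phi_I(P,b,|z_n|^2)$ is zero as a rational function of $(P,z)$.
\end{Lem}
\begin{proof}
Let $L$ be the field of complex rational functions in the real coordinates of $(P,z)$. Suppose that $\prod_{i\in I}b_i$ is a square in $L$ for some $I\neq\emptyset$. Multiply by $\det(P_iP_i^*)^2$ for each orthogonal $i\in I$. The result is a polynomial, and hence the square of a polynomial. Substitute as in Lemma~\ref{lem:special}, with separate variables $a_i,a_i'$ for each $i$. The lowest coefficient in $\eps$ is a nonzero multiple of $\prod_{i\in I}(a_i\cdot x)(a_i'\cdot y)$ and must be a square. This is impossible, as it has degree one in $a_i$. Thus $L(\sqrt{b_1},\dots,\sqrt{b_k})$ has degree $2^k$ over $L$, with basis $(c^I)$.

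The product of $\Phi(P,\sigma\circ c,|z_n|^2)$ over all $\sigma\in\{\pm1\}^k$ lies in $L$. It vanishes on a set of positive measure, so it is zero. Hence one of its factors is zero in the extension field, and the claim follows from the linear independence of the $c^I$.
\end{proof}

We can now pass to positive characteristic. Let $A,A'$ be $k\times m$ matrices of variables with rows $a_i,a_i'$, and let $\gamma$ be a vector of $k$ variables.

\begin{Prop}\label{prop:transfer}
Suppose that there is a relation of complexity at most $S$. Then for every prime $p$ there is a nonzero $f\in\FF_p[A,A',\gamma]$ of degree at most $S$ such that:
\begin{description}
\item[(i)] $f(A,A',\gamma)=0$ whenever $A,A',\gamma,x,y$ have entries in a commutative $\FF_p$-algebra and $\gamma\circ\gamma=(Ax)\circ(A'y)$.
\item[(ii)] For every finite field $K\supseteq\FF_p$, a Boolean circuit of size $(Sk\log_2|K|)^{O(1)}$ evaluates $f$ at points whose coordinates are polynomials of degree at most one in $K[\eta]$.
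\end{description}
\end{Prop}
\begin{proof}
Let $\Phi$ be the relation. For $\Delta=(\Delta_i)$ and $t$, define the Laurent polynomial
\[
F(A,A',\gamma,\eps)=\Phi\Bigl(\bigl(\pi_i(a_i,a_i',\eps)+\eps^3\Delta_i\bigr)_i,\ \bigl(\eps^{-\theta_i}\gamma_i\bigr)_i,\ t\Bigr).
\]
For $A=A'=0$ and $\eps=1$, this is a translate of $\Phi$, and so a nonzero polynomial in $(\Delta,\gamma,t)$ of degree at most $S$. We can therefore fix $t$ and the coordinates of $\Delta$ in $\{0,\dots,S\}$ such that $F\ne0$. Let $\eps^\mu$ be the lowest power of $\eps$ in $F$, and let $F^0$ be its coefficient. By Lemma~\ref{lem:special}(ii), $2^SF^0$ is a polynomial over $\ZZ[\iota]$ of degree at most $S$.

Expand $F=\sum_IF_I(A,A',\gamma\circ\gamma,\eps)\gamma^I$, and expand $F^0$ likewise. Then $F_I=\eps^\mu(F_I^0+O(\eps))$. Lemmas~\ref{lem:special} and~\ref{lem:identity} give
\[
F_I(A,A',\beta(\eps),\eps)=0\qquad\text{for a series}\qquad\beta(\eps)=(Ax)\circ(A'y)+O(\eps).
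\]
Taking the coefficient of $\eps^\mu$ yields the polynomial identities
\begin{equation}\label{eq:vanish}
F_I^0\bigl(A,A',(Ax)\circ(A'y)\bigr)=0\qquad\text{for all }I\subseteq[k].
\end{equation}
The substitution in~\eqref{eq:vanish} has integer coefficients. So the same identities hold for the real part and for the imaginary part of $2^SF^0$, taken coefficientwise. Choose a nonzero one of these two parts, divide it by the largest power of $p$ that divides all its coefficients, and reduce modulo $p$. The result $f$ is nonzero and still satisfies~\eqref{eq:vanish}. This proves (i).

For (ii), write $K$ as a quotient of $\FF_p[\omega]$ and lift the coordinates of the given point to $\ZZ[\omega,\eta]$. Treat $\iota$ as a variable. Lemma~\ref{lem:kronecker}, applied to $\Phi$ with $g_0=2\eps$, computes $(2\eps)^SF$ at the lifted point as an element of $\ZZ[\iota,\eps,\omega,\eta]$. Reduce by $\iota^2=-1$, extract the coefficient of $\eps^{S+\mu}$, take the chosen part, divide by the chosen power of $p$, and map to $K[\eta]$. All choices made above have bit length $(Sk)^{O(1)}$ and are built into the circuit.
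\end{proof}

\subsection{From a Relation to a Test for Disjoint Noise}

We want to use $f$ at $\gamma=0$, with all but the last columns of $A$ and $A'$ prescribed. It may vanish identically there. A second degeneration, this time carried out by the circuit, deals with this.

\begin{Prop}\label{prop:test}
Let $f$ be as in Proposition~\ref{prop:transfer}, and let $K$ be a finite field of characteristic $p$ with $|K|\ge100S$. There is a test on inputs $G,H\in K^{k\times(m-1)}$ and $u,v\in K^k$, which uses random elements of $K$ and has circuit size $(Sk\log_2|K|)^{O(1)}$, such that for all $G,H$:
\begin{description}
\item[(i)] If $u=Gs+e$ and $v=Hs'+e'$ with $e\circ e'=0$, it accepts with probability at least $0.98$.
\item[(ii)] If $(u,v)$ is uniform, it accepts with probability at most $0.02$.
\end{description}
\end{Prop}
\begin{proof}
Draw $\dot G,\dot H\in K^{k\times(m-1)}$ and $\dot\gamma,u^0,v^0\in K^k$ uniformly, and put
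\[
h(u,v,\eta)=f\bigl((G+\eta\dot G\mid u),\ (H+\eta\dot H\mid v),\ \eta\dot\gamma\bigr).
\]
The test accepts if $h(u,v,\eta)$ vanishes at $\eta=0$ to strictly higher order than $h(u^0,v^0,\eta)$. The zero polynomial has infinite order.

At $\eta=1$, the function $h$ is a translate of $f$ in the variables $(\dot G,u,\dot H,v,\dot\gamma)$. By the Schwartz--Zippel lemma, $h$ is therefore a nonzero polynomial in $(u,v,\eta)$ with probability at least $0.99$. Assume this, and write
\[
h(u,v,\eta)=\eta^\nu\bigl(g(u,v)+O(\eta)\bigr),\qquad g\ne0,\quad\deg g\le S.
\]
At a uniform point, $g$ is nonzero with probability at least $0.99$, and then the order takes its least possible value $\nu$. This proves (ii). Applied to $(u^0,v^0)$, it reduces (i) to the claim
\begin{equation}\label{eq:claim}
g(Gs+e,\,Hs'+e')=0\qquad\text{whenever }e\circ e'=0.
\end{equation}

Choose $J\subseteq[k]$ such that $e$ is supported in $J$ and $e'$ in the complement of $J$. The left side of~\eqref{eq:claim} is a polynomial in the entries $e_i$, $i\in J$, and $e_i'$, $i\notin J$. So it suffices to treat nonzero values of these entries in the algebraic closure of $K$. Define
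\[
\bigl(e_i(\eta),e_i'(\eta)\bigr)=
\begin{cases}
(e_i,\ \eta^2\dot\gamma_i^2/e_i)&\text{if }i\in J,\\
(\eta^2\dot\gamma_i^2/e_i',\ e_i')&\text{if }i\notin J,
\end{cases}
\]
and put $u(\eta)=(G+\eta\dot G)s+e(\eta)$ and $v(\eta)=(H+\eta\dot H)s'+e'(\eta)$. For $x=(-s,1)$ and $y=(-s',1)$ we have
\[
(G+\eta\dot G\mid u(\eta))\,x=e(\eta),\qquad(H+\eta\dot H\mid v(\eta))\,y=e'(\eta),\qquad e(\eta)\circ e'(\eta)=(\eta\dot\gamma)\circ(\eta\dot\gamma).
\]
Proposition~\ref{prop:transfer}(i) gives $h(u(\eta),v(\eta),\eta)=0$. Dividing by $\eta^\nu$ and setting $\eta=0$ proves~\eqref{eq:claim}.
\end{proof}

\subsection{The Lower Bounds}

The noise vectors of two independent LPN samples usually overlap. To separate them, we make the first sample noise-free wherever the second is noisy. This costs one dimension per position. It limits the noise rate to about $n/k$, and so produces the exponent $n^2/k$.

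\begin{Thm}\label{thm:reduction}
Consider an admissible format with $k\ge n\ge50$ that has a relation of complexity at most $S$. Let $q$ be any prime power, and put
\[
\ell=\lfloor n/10\rfloor,\qquad d=\lceil\log_q(100S)\rceil.
\]
Then for every $\tau\le\ell/(10dk)$ there is a Boolean circuit of size $(Sk\log_2q)^{O(1)}$ with advantage at least $1/(3d)$ against $\LPN(q,\ell,k,\tau)$.
\end{Thm}
\begin{proof}
Put $m=2\ell+1$, so that $4m+5\le n$. Let $K=\FF_{q^d}$, and take the test of Proposition~\ref{prop:test}. Fix a basis of $K$ over $\FF_q$.

A \emph{noisy sample} is a pair $(G_0,G_0s+e)$ with $G_0\in\FF_q^{k\times\ell}$ and $s\in K^\ell$ uniform, where the $d$ components of $e\in K^k$ are independent LPN noise vectors of rate $\tau$. A \emph{uniform sample} has a uniform vector of $K^k$ as its second entry. We first distinguish these two.

\emph{Padding.} Let $J\subseteq[k]$ have $\ell$ elements. Given a sample $(G_0,u_0)$, replace the rows of $G_0$ and the entries of $u_0$ indexed by $J$ with zeros, obtaining $(\bar G_0,\bar u_0)$. Let $G_1\in\FF_q^{k\times\ell}$ have the identity matrix in the rows $J$ and uniform entries elsewhere. Draw $s_1\in K^\ell$ and $M\in\mathrm{GL}_{2\ell}(\FF_q)$ uniformly. The padded sample is
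\[
G=(\bar G_0\mid G_1)M,\qquad u=\bar u_0+G_1s_1.
\]
If $(G_0,u_0)$ is noisy, then $u=G\bar s+\bar e$ for some $\bar s$ and some $\bar e$ that vanishes on $J$. If $(G_0,u_0)$ is uniform, then $u$ is uniform and independent of $G$. In that case $G$ is uniform conditioned on its rows in $J$ being linearly independent. This condition fails for a uniform matrix with probability at most $\sum_{j<\ell}q^{j-2\ell}\le q^{-\ell}<0.04$. So $(G,u)$ is within total variation distance $0.04$ of uniform on $\FF_q^{k\times2\ell}\times K^k$, for every $J$.

\emph{Four experiments.} In each of the following, the test is run on $G$, $H=(H_0\mid0)$, $u$ and $v$.
\begin{description}
\item[(0)] $(H_0,v)$ is a noisy sample with noise $e'$. A fixed rule chooses a set $J$ of $\ell$ elements, containing the support of $e'$ if that is possible. The pair $(G,u)$ is an independent noisy sample, padded along $J$.
\item[(1)] As in (0), but a uniform sample is padded.
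\item[(2)] $(H_0,v)$ is a noisy sample, and $(G,u)$ is uniform and independent of it.
\item[(3)] Both pairs are uniform and independent.
\end{description}
Let $p_0,\dots,p_3$ be the acceptance probabilities. The support of $e'$ has expected size at most $d\tau k\le\ell/10$, so it fits into $J$ with probability at least $0.9$. Proposition~\ref{prop:test} gives $p_0\ge0.88$ and $p_3\le0.02$. Also $|p_1-p_2|\le0.04$. Hence
\[
(p_0-p_1)+(p_2-p_3)\ge0.82,
\]
and one of the two differences exceeds $1/3$. Each is the advantage of a procedure that distinguishes a noisy sample from a uniform one. The first procedure generates $(H_0,v)$ itself and pads its input. The second generates $(G,u)$ itself and uses its input as $(H_0,v)$.

\emph{From $K$ to $\FF_q$.} For $0\le j\le d$, consider samples whose first $j$ components are independent LPN vectors for the common matrix $G_0$, and whose other components are uniform. The cases $j=d$ and $j=0$ are the noisy and the uniform sample. So for some $j$, the acceptance probabilities at $j$ and $j-1$ differ by at least $1/(3d)$. Given a pair $(G_0,w)$ over $\FF_q$, we place $w$ in component $j$ and generate the other components ourselves. This has advantage at least $1/(3d)$ against $\LPN(q,\ell,k,\tau)$. By averaging, the random choices can be fixed without lowering the advantage. Since $|K|\le100Sq$, the circuit has the stated size.
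\end{proof}

\begin{Thm}\label{thm:lower}
Consider admissible formats with $k\ge n$. Let $S$ be the complexity of an inversion formula or of a relation.
\begin{description}
\item[(i)] Assume \textup{(A$_\delta$)}. For every $C$ and all large $n$, if $k\le n^{1+\delta}/\log^2n$, then $S>n^C$.
\item[(ii)] Assume \textup{(B)}. There is $\kappa'>0$ such that for all large $n$,
\[
S\ \ge\ \frac1k\exp\Bigl(\kappa'\,\frac{n^2}{k}\Bigr).
\]
\end{description}
In particular, if \textup{(A$_\delta$)} holds for all $\delta<1$, then polynomial complexity requires $k\ge n^{2-o(1)}$.
\end{Thm}
\begin{proof}
By Remark~\ref{rem:relation} it suffices to treat relations, after adjusting $C$ and $\kappa'$.

(i) Suppose $S\le n^C$ for infinitely many $n$. Apply Theorem~\ref{thm:reduction} with $q=2$, so that $d=O_C(\log n)$. Then $\ell/(10dk)=\Omega_C(n^{-\delta}\log n)$, which exceeds $\ell^{-\delta}$ for large $n$. We obtain circuits of polynomial size and advantage $\Omega_C(1/\log n)$ for infinitely many $\ell$. This contradicts (A$_\delta$).

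(ii) Take the power of two $q$ with $100S\le q<200S$, so that $d=1$, and take $\tau=\ell/(10k)$. Theorem~\ref{thm:reduction} and (B) give $(Sk)^{O(1)}\ge\exp(\kappa\ell^2/(10k))$.
\end{proof}

Under these assumptions, this answers questions (1) and (3) for admissible formats.

\subsection{Real Measurements of Rank One}

The proof above needs each $b_i$ to degenerate to a product of two different linear forms. For real rank-one measurements $b_i$ is a square, and small relations do exist.

\begin{Ex}
Let $\KK=\RR$ and let all measurements be linear of rank one. On the open set where $P_1z,\dots,P_nz$ are positive, $z$ solves the linear system $P_iz=c_i$, $1\le i\le n$. Cramer's rule is then an inversion formula of polynomial complexity in the sense of Definition~\ref{def:formula}. For noiseless Gaussian data, the correct signs can be found by lattice reduction~\cite{AHSS,SZB}.
\end{Ex}

The formulas of~\cite{BBCE,KE} use only the intensities $b_i$. For such formulas there is a reduction from a different problem.

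\begin{Prop}\label{prop:rankone}
Let $\KK=\RR$ and $k\ge n\ge3$, and let all measurements be linear of rank one. Suppose that a relation of complexity at most $S$ involves only even powers of the $c_i$. Then for every prime $p\ge100S$ there is a circuit of size $(Sk\log_2p)^{O(1)}$ that accepts every pair $(G,Gs+e)$ with $G\in\FF_p^{k\times(n-2)}$ and $e\in\{0,1\}^k$, and accepts a uniform pair with probability at most $0.02$.
\end{Prop}
\begin{proof}
Here $\Phi(P,c,z_n^2)$ is a polynomial in $(P,z)$, so it vanishes identically. Repeat the proof of Proposition~\ref{prop:transfer} with $\pi_i=(a_i,0)$ and $\zeta=(x,\sqrt t)$, where $a_i$ and $x$ have $n-1$ entries. This gives a nonzero $f\in\FF_p[A,\gamma]$ of degree at most $S$, with the same bound on the cost of evaluation, that vanishes whenever $\gamma\circ\gamma=(Ax)\circ(Ax)$.

Given $(G,u)$, draw $\gamma\in(\FF_p\setminus\{0\})^k$ uniformly and put $A=\diag(\gamma)(G\mid2u-\mathbf 1)$. Accept if $f(A,\gamma)=0$. If $u=Gs+e$, then $x=(-2s,1)$ gives $Ax=\gamma\circ(2e-\mathbf1)$, and we accept. If $(G,u)$ is uniform, then $A$ is uniform and independent of $\gamma$, and we accept with probability at most $S/(p-1)\le0.02$. Fix a best $\gamma$.
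\end{proof}

The problem solved here is learning with binary errors. It takes polynomial time when $k$ is a sufficiently large multiple of $n^2$~\cite{AG}. For prime moduli $n\le p\le n^{O(1)}$ and $k\le n^{2-\alpha}$, no polynomial-time algorithm is known. A reduction from worst-case lattice problems is available for $k=n+O(n/\log n)$~\cite{MP}.

\subsection{Genericity and the Cost of Evaluation Are Both Needed}

Theorem~\ref{thm:lower} has no analogue for specially designed measurements.

\begin{Ex}
The $3n-2$ intensities $|z_1|^2$ and $|z_j|^2$, $|z_1+z_j|^2$, $|z_1+\iota z_j|^2$, $2\le j\le n$, give the vector $w=\bar z_1z$ by polarization. Then $zz^*=ww^*/|z_1|^2$ whenever $z_1\ne0$. Similar examples appear in~\cite{KE}.
\end{Ex}

Nor can the theorem be explained by degrees or by the size of coefficients.

\begin{Prop}
Let all measurements be linear, $n\ge3$ and $k\ge11n$. There is a relation whose degree and coefficient length are $k^{O(1)}$.
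\end{Prop}
\begin{proof}
Let $N$ be the number of coordinates of $P$, and put $E=2kN$. There are $2^k\binom{N+E}{N}$ monomials $P^\mu b^I$ with $|\mu|\le E$ and $I\subseteq[k]$. As polynomials in $(P,z)$, they lie in a space of dimension at most
\[
\binom{N+E+2k}{N}\binom{2n+2k}{2n}\le\mathrm e\binom{N+E}{N}\bigl(\mathrm e\,(1+k/n)\bigr)^{2n}\le2^{k-1}\binom{N+E}{N}.
\]
Their coefficients are integers of length $k^{O(1)}$. There are at least twice as many unknowns as equations, so Siegel's lemma gives a linear dependence with integer coefficients of length $k^{O(1)}$.
\end{proof}

\section{A Nearly Optimal Inversion Formula}

We now turn to question (2). Following~\cite{KE}, we form homogeneous quadrics that vanish at the signal, multiply them by monomials, and read the signal off the kernel of the resulting matrix.

\begin{Thm}\label{thm:upper}
Let $\KK=\RR$ or $\CC$, let $n\ge3$ and $k\ge6n$, and let all measurements be linear, of any ranks $1\le r_i\le n$. There is an inversion formula that uses only the intensities, is valid for generic $(P,z)$, and has complexity
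\[
k^{O(1)}\exp\Bigl(O\Bigl(\frac{n^2}{k}\log\frac kn\Bigr)\Bigr).
\]
\end{Thm}
\begin{proof}
Put $D=\lceil6n^2/k\rceil\le n$ and $w=\lceil(n-1)/D\rceil\le2n/D$. Let $X,Y$ be vectors of $n$ variables. Put $q_i=(P_iX)\cdot(P_iX)$ in the real case and $q_i=(P_iX)\cdot(\bar P_iY)$ in the complex case. The forms $b_1q_i-b_iq_1$ vanish at $X=z$, $Y=\bar z$. Let $\mathsf M$ be the matrix whose rows are the coefficient vectors of their multiples by monomials, in degree $D+1$ in the real case and in bidegree $(1,D)$ in the complex case. The vector of the values of all monomials of that degree at the signal lies in the kernel of $\mathsf M$.

Let $X_*$ denote $X_1^{D+1}$ in the real case and $X_1Y_1^D$ in the complex case. We claim that for $z=e_1$ and suitable complexified measurements, the row space of $\mathsf M$ contains every monomial except $X_*$. Each $P_i$ will have at most one nonzero row, and unused measurements are set to zero.

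In the real case, split $\{2,\dots,n\}$ into at most $D$ blocks of size at most $w$. Take $q_1=X_1^2$, the other squares $X_a^2$, the squares $(X_1+X_a)^2$, and the squares $(X_a+X_b)^2$ for $a\ne b$ in a common block. These are at most $n+Dw^2\le5n^2/D\le k$ forms. The span of the $b_1q_i-b_iq_1$ contains $X_1X_a$ for all $a\ge2$, and $X_aX_b$ for all $a,b$ in a common block, including $a=b$. By the pigeonhole principle, every monomial of degree $D+1$ except $X_*$ is divisible by one of these.

In the complex case, choose linear forms $\lambda_j$, $1\le j\le n+D-2$, in $Y_2,\dots,Y_n$, and linear forms $\xi_{jl}$, $1\le l\le w$, in $X_2,\dots,X_n$. In each family, let any $n-1$ forms be independent. Take $q_1=X_1Y_1$, the forms $X_1Y_a$ and $X_aY_1$ for $a\ge2$, and the forms $\xi_{jl}\lambda_j$. These are at most $2n+2nw\le6n^2/D\le k$ forms. All but $q_1$ vanish at the signal, so their multiples lie in the row space. This covers every monomial other than $X_*$ that involves $X_1$ or $Y_1$.

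For the remaining monomials, consider the products $\lambda^I$ with $|I|=D$. They are linearly independent, because $\lambda^I$ is the only one that does not vanish at the common projective zero of the $n-2$ forms outside $I$. There are $\binom{n+D-2}{D}$ of them, so they are a basis of the forms of degree $D$ in $Y_2,\dots,Y_n$. For each $I$, the $\xi_{jl}$ with $j\in I$ span all linear forms in $X_2,\dots,X_n$. So each $X_a\lambda^I$ with $a\ge2$ lies in the row space, and the claim follows.

By the claim, there is a set of rows of $\mathsf M$, one fewer than the number of columns, whose minor omitting the column $X_*$ is a nonzero polynomial in $(P,z)$. For generic $(P,z)$, the kernel of $\mathsf M$ is therefore a line, spanned by the vector of signed maximal minors of these rows. Let $v_j$ be the entry of this vector at the monomial $X_jX_*/X_1$. Then $v$ is a nonzero multiple of $z$, and
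\[
zz^*=\frac{b_1\,vv^*}{\|P_1v\|^2}.
\]
Each $v_j$ is a determinant of order at most $n\binom{n+D}{D}\le n(2\mathrm en/D)^D\le n(k/n)^D$, whose entries are expressions over $\ZZ[\iota]$ with $k^{O(1)}$ symbols. This gives the stated complexity.
\end{proof}

For admissible formats with linear measurements and $6n\le k\le n^2/\log^2n$, and under (B), the least complexity $S$ of an inversion formula therefore satisfies
\[
\Omega\Bigl(\frac{n^2}{k}\Bigr)\ \le\ \log S\ \le\ O\Bigl(\frac{n^2}{k}\log\frac kn\Bigr).
\]
This answers question (2) for these formats. If $k/n\ge6$ stays bounded, then $S=2^{\Theta(n)}$.

\begin{thebibliography}{99}\small

\bibitem{Ale} M.~Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.

\bibitem{AHSS} A.~Andoni, D.~Hsu, K.~Shi, X.~Sun. Correspondence retrieval. \emph{COLT}, 2017.

\bibitem{AF} R.~Andrews, M.~A.~Forbes. Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals. \emph{STOC}, 2022.

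\bibitem{AG} S.~Arora, R.~Ge. New algorithms for learning in presence of errors. \emph{ICALP}, 2011.

\bibitem{BE} C.~Bachoc, M.~Ehler. Signal reconstruction from the magnitude of subspace components. \emph{IEEE Trans. Inform. Theory} 61, 2015.

\bibitem{BBCE} R.~Balan, B.~G.~Bodmann, P.~G.~Casazza, D.~Edidin. Painless reconstruction from magnitudes of frame coefficients. \emph{J. Fourier Anal. Appl.} 15, 2009.

\bibitem{BCE} R.~Balan, P.~G.~Casazza, D.~Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20, 2006.

\bibitem{BCGI} E.~Boyle, G.~Couteau, N.~Gilboa, Y.~Ishai. Compressing vector OLE. \emph{CCS}, 2018.

\bibitem{BO} P.~Briaud, M.~{\O}ygarden. A new algebraic approach to the regular syndrome decoding problem and implications for PCG constructions. \emph{EUROCRYPT}, 2023.

\bibitem{Bur} P.~B\"urgisser. The complexity of factors of multivariate polynomials. \emph{Found. Comput. Math.} 4, 2004.

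\bibitem{CL} E.~J.~Cand\`es, X.~Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. \emph{Found. Comput. Math.} 14, 2014.

\bibitem{FMNW} M.~Fickus, D.~G.~Mixon, A.~A.~Nelson, Y.~Wang. Phase retrieval from very few measurements. \emph{Linear Algebra Appl.} 449, 2014.

\bibitem{FSV} M.~A.~Forbes, A.~Shpilka, B.~L.~Volk. Succinct hitting sets and barriers to proving lower bounds for algebraic circuits. \emph{Theory Comput.} 14, 2018.

\bibitem{GKSS} J.~A.~Grochow, M.~Kumar, M.~Saks, S.~Saraf. Towards an algebraic natural proofs barrier via polynomial identity testing. arXiv:1701.01717, 2017.

\bibitem{HK} J.-T.~Hsieh, P.~K.~Kothari. Algorithmic thresholds for refuting random polynomial systems. \emph{SODA}, 2022.

\bibitem{IPS} Y.~Ishai, M.~Prabhakaran, A.~Sahai. Secure arithmetic computation with no honest majority. \emph{TCC}, 2009.

\bibitem{IR} F.~J.~Kir\'aly, P.~von B\"unau, J.~S.~M\"uller, D.~Blythe, F.~Meinecke, K.-R.~M\"uller. Regression for sets of polynomial equations. \emph{AISTATS}, 2012.

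\bibitem{KE} F.~J.~Kir\'aly, M.~Ehler. The algebraic approach to phase retrieval, and explicit inversion at the identifiability threshold. arXiv:1402.4053, 2014.

\bibitem{MP} D.~Micciancio, C.~Peikert. Hardness of SIS and LWE with small parameters. \emph{CRYPTO}, 2013.

\bibitem{Pra} E.~Prange. The use of information sets in decoding cyclic codes. \emph{IRE Trans. Inform. Theory} 8, 1962.

\bibitem{PS} M.~R.~Przyby{\l}ek, P.~Siedlecki. Information-based complexity vs computational complexity in phaseless polynomial interpolation. arXiv:2603.21008, 2026.

\bibitem{RR} A.~A.~Razborov, S.~Rudich. Natural proofs. \emph{J. Comput. System Sci.} 55, 1997.

\bibitem{SZB} M.~J.~Song, I.~Zadik, J.~Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.

\end{thebibliography}

\appendix
\section{Technical Proofs}

\subsection{Evaluation at Polynomial Arguments}

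The following is the usual Kronecker substitution.

\begin{Lem}\label{lem:kronecker}
Let $\Phi\in\ZZ[X_1,\dots,X_N]$ have complexity at most $S$. Let $g_0,\dots,g_N\in\ZZ[T_1,\dots,T_4]$ have degree and coefficient length at most $L$, where $g_0$ is a monomial with positive coefficient. A Boolean circuit of size $(2SNL)^{O(1)}$ computes the polynomial $g_0^S\,\Phi(g_1/g_0,\dots,g_N/g_0)$ from the $g_j$.
\end{Lem}
\begin{proof}
The result has degree at most $SL$. Its coefficients have absolute value below $2^{W-1}$ for some $W=(2SNL)^{O(1)}$. Substitute $T_j=2^{W(SL+1)^{j-1}}$, so that the $g_j$ become integers of polynomial length. Apply the circuit of Definition~\ref{def:complexity} and multiply by the value of $g_0^{S-\deg\Phi}$. The coefficients of the result are the balanced digits of this integer in base $2^W$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:special}}\label{app:special}

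In this subsection $e_1,\dots,e_n$ is the standard basis. We first treat $\Delta_i=0$ and write $r=r_i$.

\paragraph{Complex signals.} Complexification replaces $(z,\bar z)$ by two independent vectors $(X,Y)$, and $(P_i,\bar P_i)$ by two independent matrices $(U,U')$. The real coordinates of $P_i$ become the entries of $(U+U')/2$ and $(U-U')/(2\iota)$. We have $|z_n|^2=X_nY_n$, and
\[
b_i=(U'Y)^\top(UX)\qquad\text{or}\qquad b_i=(U'Y)^\top(UU'^\top)^{-1}(UX),
\]
according to the type. Put
\[
\hat a=\sum_{j=1}^ma_je_{j+2},\quad\hat a'=\sum_{j=1}^ma_j'e_{m+j+2},\quad X=\sum_{j=1}^mx_je_{j+2}+te_n,\quad Y=\sum_{j=1}^my_je_{m+j+2}+e_n,
\]
and let $\zeta=(X,Y)$. Since $n>2m+2$, we have $X_nY_n=t$.

For a linear measurement, let $U$ and $U'$ have first rows $\hat a$ and $\hat a'$, and all other rows zero. Then $b_i=(a\cdot x)(a'\cdot y)$.

For an orthogonal measurement we have $r+1\le n$. Take the rows
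\begin{align*}
U_1&=e_1+\hat a,&U_l&=e_{l+1}-(\hat a'\cdot e_{l+1})e_2,\\
U_1'&=e_2+\hat a'+\eps^2e_1,&U_l'&=e_{l+1}-(\hat a\cdot e_{l+1})e_1,\qquad2\le l\le r.
\end{align*}
Then $UU'^\top=\diag(\eps^2,1,\dots,1)$. Also $U_1\cdot X=a\cdot x$ and $U_1'\cdot Y=a'\cdot y$. Hence $\eps^2b_i=(a\cdot x)(a'\cdot y)+O(\eps^2)$.

\paragraph{Real signals.} Now $P_i$ is replaced by a complex matrix $U$ and $z$ by a complex vector, and the two expressions above apply with $U'=U$ and $X=Y=z$. For $1\le j\le2m+2$ put
\[
f_j=e_{2j-1}+\iota e_{2j},\qquad g_j=e_{2j-1}-\iota e_{2j}.
\]
Then $f_j\cdot f_l=g_j\cdot g_l=0$ and $f_j\cdot g_l=2\delta_{jl}$. All these vectors are orthogonal to $e_n$, since $n\ge4m+5$. Put
\[
\hat a=\sum_{j=1}^ma_jf_{j+2},\qquad\hat a'=\sum_{j=1}^ma_j'f_{m+j+2},\qquad\zeta=\frac12\sum_{j=1}^m(x_jg_{j+2}+y_jg_{m+j+2})+\sqrt t\,e_n.
\]
Then $\hat a\cdot\zeta=a\cdot x$, $\hat a'\cdot\zeta=a'\cdot y$ and $\zeta_n^2=t$.

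For a linear measurement we have $r\ge2$. Take the rows $(\hat a+\hat a')/2$ and $\iota(\hat a-\hat a')/2$, and let all other rows be zero. Then $b_i=(a\cdot x)(a'\cdot y)$.

For an orthogonal measurement we have $2\le r\le n-2$. Take the rows
\[
U_1=f_1+\hat a,\qquad U_2=f_2+\hat a'+\eps^2g_1,\qquad U_l=2e_{l+2}-(\hat a\cdot e_{l+2})g_1-(\hat a'\cdot e_{l+2})g_2\quad(3\le l\le r).
\]
Then
\[
UU^\top=\begin{pmatrix}0&2\eps^2\\2\eps^2&0\end{pmatrix}\oplus4I_{r-2},\qquad U_1\cdot\zeta=a\cdot x,\qquad U_2\cdot\zeta=a'\cdot y.
\]
Again $\eps^2b_i=(a\cdot x)(a'\cdot y)+O(\eps^2)$.

\paragraph{The perturbation.} Properties (i) and (ii) are visible from the formulas. For a linear measurement, adding $\eps^3\Delta_i$ changes $b_i$ by $O(\eps^3)$. For an orthogonal measurement, let $\Gamma$ be the Gram matrix computed above. Its determinant is a nonzero constant times a power of $\eps$, and $\eps^2\Gamma^{-1}$ has polynomial entries. The perturbed Gram matrix is $\Gamma+O(\eps^3)=\Gamma(I+O(\eps))$. Its inverse is $(I+O(\eps))\Gamma^{-1}$, and its determinant is $(1+O(\eps))\det\Gamma$. So $\eps^2b_i$ changes by $O(\eps)$, which proves (iii). \qed

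\end{document}
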